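# READMITTING ELIMINATED ARMS: STABLE BANDITS BELOW THE LAW OF THE ITERATED LOGARITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The batched elimination algorithm of *Stable Batched Bandit* rebuilds its active set after every batch, so a discarded arm can return. We ask what this readmission is worth. The algorithm is known to be stable, and hence to support classical confidence intervals, when its bonus $q$ dominates $\sqrt{2\log\log T}$. For any fixed number of sub-Gaussian arms with variances at most one, we show that the sharp threshold is

$$q^2=\frac{\log\log T}{\kappa},\qquad \kappa=\frac{2+\sqrt2+\log(1+\sqrt2)}{4}\approx 1.0739 .$$

Just above the threshold, tied optimal arms are wrongly discarded with probability tending to one, yet the algorithm recovers and Wald intervals are asymptotically exact. Below it, an optimal arm is starved and its interval fails. We find the limit of the largest ratio between the sample sizes of tied arms. At the threshold it jumps from $3+2\sqrt2$ to infinity. The same method gives the best regret constant of the two-armed Gaussian algorithm, about $3.738$, which is below the lower bound of $4$ for explore-then-commit strategies.

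## 1 INTRODUCTION

Data from a bandit experiment are often reused to estimate the mean of each arm. Adaptive sampling can invalidate the usual confidence intervals. They remain valid if the algorithm is *stable*, meaning that its sample sizes are asymptotically deterministic. This is hardest to ensure when arms are tied, since noise alone then drives the allocation.

*Stable Batched Bandit* (Anonymous; henceforth SBB) proves stability for a simple two-armed rule: in each batch, pull every arm whose upper confidence bound reaches the largest lower confidence bound. The proof takes the bonus so large that, by the law of the iterated logarithm (LIL), no optimal arm is ever discarded.

That rule, Algorithm 3 of SBB, has a feature which the proof never uses. The active set is recomputed from *all* arms. If a lucky arm pushes out a rival, the lucky arm keeps being sampled, its luck fades, and the rival may come back. We ask how many of its own mistakes this algorithm can repair, and so how small its bonus can be.

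### 1.1 RELATED WORK

#### 1.1.1 Elimination and explore-then-commit algorithms

Standard elimination algorithms discard arms permanently (Even-Dar et al., 2006; Auer & Ortner, 2010; Perchet et al., 2016). With two arms they are explore-then-commit (ETC) strategies. For unit-variance Gaussian arms with unknown gap $\Delta$, Garivier et al. (2016) show that uniformly efficient ETC strategies have regret at least $(4-o(1))\log T/\Delta$, while fully sequential strategies attain $(2+o(1))\log T/\Delta$. Fan & Glynn (2021) study how underestimating the best arm produces heavy regret tails.

#### 1.1.2 Stability and inference

Stability goes back to Lai & Wei (1982). For UCB it was established by Kalvit & Zeevi (2021), Khamaru & Zhang (2024) and Han et al. (2024). The last of these, like SBB, requires $q/\sqrt{\log\log T}\to\infty$. Regularization gives another route to stability (Halder et al., 2026). Praharaj & Khamaru (2025) and Chen & Lu (2026) show that stability conflicts with minimax regret, and Wang et al. (2026) compute the bias that remains under stable index policies. We know of no earlier analysis of stability in a regime where optimal arms are eliminated with probability tending to one.

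### 1.2 CONTRIBUTIONS

Our results show that

*an elimination algorithm can be stable even though it discards optimal arms, provided they can return.*

- Theorem 1 gives the sharp stability threshold. It holds for any fixed number of arms, which also supplies the $K$-armed extension of Algorithm 3 that SBB leaves open.
- Theorem 2 gives the largest imbalance between tied arms on either side of the threshold.
- Theorem 3 gives the regret of the two-armed Gaussian algorithm on either side of its optimal tuning.

## 2 PROBLEM SET UP

There are $K\ge2$ arms with fixed sub-Gaussian reward distributions, means $\mu_a$ and variances $0<\sigma_a^2\le1$. The bound on the variances follows from the normalization in SBB. Let $\Delta_a=\max_b\mu_b-\mu_a$, and let $\mathcal O=\{a:\Delta_a=0\}$ be the set of optimal arms.

Each arm has its own independent i.i.d. reward sequence, and its $n$th pull reveals the $n$th term. Write $\bar\mu_a(n)$ for the mean of the first $n$ terms, and put

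$$S_a(n)=n(\bar\mu_a(n)-\mu_a),\qquad Z_a(n)=S_a(n)/\sqrt n .$$

The current number of pulls of arm $a$ is $n_a$, and its value at the horizon $T$ is $n_{a,T}$.

---

**Algorithm 1** Elimination with readmission

**Inputs:** horizon $T$, bonus $q$, fixed positive integers $m_1,\dots,m_K$.

Start with $\mathcal A=\{1,\dots,K\}$. Repeat the following until $T$ pulls have been made.

1. Pull each arm in $\mathcal A$ exactly $m_{|\mathcal A|}$ times.
2. Set $\mathcal A=\big\{a\le K:\ \bar\mu_a(n_a)+q/\sqrt{n_a}\ \ge\ \max_{b\le K}\big(\bar\mu_b(n_b)-q/\sqrt{n_b}\big)\big\}$.

---

Algorithm 3 of SBB is the case $K=2$, $(m_1,m_2)=(2m,m)$, with default bonus $\sqrt{2\log T}$. Put $M=\max_k m_k$. Throughout, $q=q_T\to\infty$ and $q^2=o(T)$. We write

$$c_-=\liminf_{T\to\infty}\frac{q^2}{\log\log T},\qquad c_+=\limsup_{T\to\infty}\frac{q^2}{\log\log T}.$$

The abbreviation *w.h.p.* means with probability tending to one.

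Measured from the best mean, the confidence bounds are

$$U_a(n)=-\Delta_a+\frac{Z_a(n)+q}{\sqrt n},\qquad L_a(n)=-\Delta_a+\frac{Z_a(n)-q}{\sqrt n}.$$

A *checkpoint* is the end of a complete batch. At a checkpoint, arm $i$ *suspends* arm $a$ if $L_i(n_i)>U_a(n_a)$. An arm is active if no arm suspends it, so the arm with the largest lower bound is always active. The *imbalance* is $\max_{a,b\in\mathcal O}n_a/n_b$, and $r_T$ is its maximum over all checkpoints.

**Goal:** The algorithm is *stable* if there are deterministic $n_a^*\to\infty$ with $n_{a,T}/n_a^*\to1$ in probability for every arm. We want to know which bonuses give stability, and what happens to inference for the others.

## 3 MAIN RESULTS

Define

$$F(\rho)=\frac{\log\rho}{8}+\frac12+\frac{\sqrt\rho}{1+\rho},\qquad 1\le\rho\le\rho_*:=3+2\sqrt2 .$$

Since $\rho F'(\rho)=(\rho-2\sqrt\rho-1)^2/\big(8(1+\rho)^2\big)$, the function $F$ increases strictly from $F(1)=1$ to $F(\rho_*)=\kappa$.

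### 3.1 THE STABILITY THRESHOLD

**Theorem 1.**

*(a) If $c_->1/\kappa$, then Algorithm 1 is stable, with $n_a^*=T/|\mathcal O|$ for optimal arms and $n_a^*=4q^2/\Delta_a^2$ for the others. Moreover, $(Z_a(n_{a,T})/\sigma_a)_{a\le K}$ converges in law to $\mathcal N(0,I_K)$.*

*(b) Suppose $c_+<1/\kappa$ and two optimal arms have variance one. Then w.h.p. one of these two arms satisfies*

$$n_{a,T}\le T^{o(1)}\qquad\text{and}\qquad Z_a(n_{a,T})\le -q+1 .$$

*In particular, Algorithm 1 is not stable.*

Part (a) is proved in Section 4 and part (b) in Appendix A.2.

**Confidence intervals:** Let $\hat\sigma_a^2$ be the sample variance. It is consistent, because every count tends to infinity (Section 4.1). Consider the Wald interval $\bar\mu_a(n_{a,T})\pm z_{1-\alpha/2}\hat\sigma_a/\sqrt{n_{a,T}}$ at any fixed level. In case (a), its coverage tends to $1-\alpha$. In case (b), w.h.p. one of the two intervals misses its mean.

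**The role of readmission:** The threshold $1/\kappa\approx0.9312$ is less than half of the LIL constant $2$. It is also out of reach for permanent elimination. Take two identical arms of variance one and $c_+<1$. By Lemma 6 below, w.h.p. the first suspension occurs within $T^{o(1)}$ pulls. Without readmission, each arm is then starved with probability tending to $1/2$. So when $1/\kappa<c_-\le c_+<1$, stability is due to readmission.

### 3.2 THE LARGEST IMBALANCE

**Theorem 2.** *Suppose two optimal arms have variance one and $q^2/\log\log T\to c$.*

- *If $c\ge1$, then $r_T\to1$ in probability.*
- *If $1/\kappa<c<1$, then $r_T\to F^{-1}(1/c)\in(1,3+2\sqrt2)$ in probability.*
- *If $c<1/\kappa$, then $\log r_T/\log T\to1$ in probability.*

The proof is in Appendix A.1.

**Where the jump comes from:** Informally, pushing the imbalance to $\rho$ at a given time scale has probability about $e^{-F(\rho)q^2}$, and there are about $\log T$ scales. The suspended arm's data are frozen, but the other arm must keep being lucky. On the most likely path to $\rho_*$, the further luck required falls to zero just as $\rho_*$ is reached. From then on, typical rewards keep the arm suspended forever.

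### 3.3 THE BEST REGRET CONSTANT

With a positive gap, the best arm is most easily lost in the first few batches. A discrete version of $\kappa$ therefore appears:

$$\kappa_0=\frac72+\frac{\sqrt5}{6}-\frac{\sqrt3+\sqrt{15}}{2}=1.07016\ldots$$

**Theorem 3.** *Let $K=2$ and $(m_1,m_2)=(2m,m)$. Let the rewards be $\mathcal N(\mu_a,1)$ with $\Delta=\mu_1-\mu_2>0$, and let $R_T=\Delta\,\mathbb E n_{2,T}$. Suppose $q^2/\log T\to c\in(0,\infty)$. Then*

$$\frac{R_T}{\log T}\to\frac{4c}{\Delta}\quad\text{if }c>1/\kappa_0,\qquad\qquad R_T=T^{1-c\kappa_0+o(1)}\quad\text{if }c<1/\kappa_0 .$$

The proof is in Appendix A.3.

**Comparison with lower bounds:** The infimum of the regret constant over $c$ is $4/\kappa_0\approx3.738$, against $8$ for the default bonus. Readmission thus takes the algorithm below the ETC lower bound of $4$, and Theorem 1 shows that it stays stable. No choice of $c$ reaches the constant $2$ of fully sequential strategies.

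## 4 PROOFS

This section proves Theorem 1(a). The difficulty is that suspensions and readmissions can interleave in arbitrary ways. Lemma 4 shows that no such pattern builds imbalance more cheaply than one uninterrupted suspension.

### 4.1 SUBOPTIMAL ARMS

**Lemma 1.** *For fixed $\varepsilon,\eta>0$, w.h.p. the following hold for every arm $a$:*

- *(E1) $|S_a(n)|/n\le\varepsilon+\varepsilon q/\sqrt n$ for all $n\ge1$.*
- *(E2) $|Z_a(n)|\le\varepsilon q$ for all $n\le q^4$ and all $n\in[\eta T,T]$.*

*Proof.* By the strong law, $\sup_n(|Z_a(n)|-\varepsilon\sqrt n)$ is almost surely finite. This gives (E1). Kolmogorov's inequality gives $\mathbb P(\max_{x\le n\le2x}|Z_a(n)|>\varepsilon q)\le2/(\varepsilon q)^2$, and $O(\log q)$ such blocks cover the range in (E2). ∎

We always take $\varepsilon<1/2$, with $2\varepsilon$ smaller than every positive gap. Two facts follow.

- **(P1)** Only an optimal arm can suspend an optimal arm. Indeed, (E1) gives $U_a>-\varepsilon>L_b$ for $a\in\mathcal O$ and $b\notin\mathcal O$.
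- **(P2)** The optimal arms are all active, and share the largest count, until that count exceeds $q^4$. Indeed, until then (E2) gives $U_a>0>L_b$ for $a\in\mathcal O$ and every $b$.

**Lemma 2.** *If $\Delta_b>0$, then $n_{b,T}/q^2\to4/\Delta_b^2$ in probability.*

*Proof.* Until its first suspension, arm $b$ has the largest count $n$. If $n\le n_-:=4(1-\varepsilon)^2q^2/\Delta_b^2$, then (E2) gives, for every arm $j$,

$$U_b\ge-\Delta_b+(1-\varepsilon)q/\sqrt n\ge-(1-\varepsilon)q/\sqrt n\ge L_j .$$

So $b$ stays active, and $n_{b,T}\ge n_-$ because $q^2=o(T)$.

If $n_b>n_+:=4(1+\varepsilon)^2q^2/(\Delta_b-2\varepsilon)^2$, then (P2) shows that every optimal count exceeds $n_+$. By (E1), $U_b<-\Delta_b/2<L_a$ for $a\in\mathcal O$. Hence $n_{b,T}\le n_++M$. Let $\varepsilon\downarrow0$. ∎

### 4.2 THE COST OF A SEQUENCE OF SUSPENSIONS

A *score* is a finite sum $W=\sum_l w_lZ_{a_l}(n_l)$ with $\sum_l|w_l|\le1$ and all $n_l\le T$. Its *span* is $\max_l n_l/\min_l n_l$. Put

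$$V(W)=\sum_{k,l}w_kw_l\,\mathbf 1\{a_k=a_l\}\sqrt{\frac{n_k\wedge n_l}{n_k\vee n_l}} .$$

For fixed indices and unit reward variances, this is the variance of $W$. Write $V(W,W')$ for the associated bilinear form. The *cost* of $W$ is $1/(2V(W))$.

**Lemma 3.** *Fix $\Lambda$, and fix $I$ with $Ic_->1$. Then w.h.p. no score of span at most $\Lambda$ and cost at least $I$ exceeds $q$.*

*Proof.* We use the functional LIL of Strassen (1964), in the following form. Almost surely, for each $\varepsilon>0$ there is an $N_0$ such that, for every $N\ge N_0$, there are absolutely continuous $f_1,\dots,f_K$ with $f_a(0)=0$, $\sum_a\int_0^1f_a'^2\le1$ and

$$\max_{a\le K,\ n\le N}\left|\frac{S_a(n)}{\sqrt{2N\log\log N}}-f_a(n/N)\right|\le\varepsilon .$$

Let $N$ be the largest count in the score, and let $t_l=n_l/N$. Cauchy–Schwarz gives $\sum_lw_lf_{a_l}(t_l)/\sqrt{t_l}\le\sqrt{V(W)}$. So if $N\ge N_0$,

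$$W\le\sqrt{\log\log T}\,\big(I^{-1/2}+\varepsilon\sqrt{2\Lambda}\big)<q$$

for small $\varepsilon$ and large $T$. Scores with $N<N_0$ are at most $\max_{a,\,n<N_0}|Z_a(n)|$, which does not depend on $T$. ∎

Suppose an optimal arm $a$ with count $s$ is suspended by an arm $i$ with count $u^2s$. Rearranging $L_i>U_a$ gives

$$D:=\frac{Z_i(u^2s)-uZ_a(s)}{1+u}>q. \tag{1}$$

We call $D$ the score of the suspension and $u^2$ its *ratio*. Every convex combination of suspension scores is a score exceeding $q$.

For $1\le\rho_0<\dots<\rho_J\le\rho_*$, put $u_j=\sqrt{\rho_j}$ and

$$\Phi(\rho_0,\dots,\rho_J)=\sum_{j=1}^J\frac{u_j-u_{j-1}}{2(u_j+u_{j-1})}+\frac{(1+u_J)^2}{2(1+u_J^2)} .$$

With $d_j=\log(\rho_j/\rho_{j-1})$, the $j$th summand is $\frac12\tanh(d_j/4)$. Since $\tanh x\ge x-x^3/3$ for $x\ge0$,

$$\Phi\ \ge\ F(\rho_J)-\frac{\log\rho_0}{8}-\frac1{384}\sum_{j=1}^Jd_j^3 . \tag{2}$$

**Lemma 4.** *Let $D_0,\dots,D_J$ have the form (1), with the same arm $a$, counts $s_0\le\dots\le s_J$, arbitrary arms $i_j\ne a$, and ratios $1\le\rho_0<\dots<\rho_J\le\rho_*$. Then some convex combination of them has cost at least $\Phi(\rho_0,\dots,\rho_J)$. Its weights depend only on the ratios.*

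Bounding simultaneous Gaussian exceedances by a combination of small variance is a known device (Adler et al., 2014). The covariance comparison below is in the spirit of Slepian (1962).

*Proof.* Put $h_j=1+1/u_j$ and $v_j=1+1/u_j^2$, with $h_{J+1}=v_{J+1}=0$. Then $h_jD_j=Z_{i_j}(u_j^2s_j)/u_j-Z_a(s_j)$. So for $j\le k$,

$$V(h_jD_j,h_kD_k)=\sqrt{s_j/s_k}\,\big(1+\mathbf 1\{i_j=i_k\}/u_k^2\big)\le v_k . \tag{3}$$

Define the slopes $p_j=(h_j-h_{j+1})/(v_j-v_{j+1})$ for $0\le j\le J$, and set $p_{-1}=0$. For $j<J$, we have $p_j=(1/u_j+1/u_{j+1})^{-1}$. These slopes increase with $j$ and are at most $u_J/2$. The last slope satisfies

$$p_J=\frac{u_J(1+u_J)}{1+u_J^2}\ge\frac{u_J}{2},$$

because $u_J\le1+\sqrt2$. Hence $\lambda_j=p_j-p_{j-1}\ge0$ for all $j$. Summation by parts gives

$$\sum_j\lambda_jh_j=\sum_j\frac{(h_j-h_{j+1})^2}{v_j-v_{j+1}}=2\Phi,\qquad \sum_{j,k}\lambda_j\lambda_kv_{j\vee k}=\sum_jp_j^2(v_j-v_{j+1})=2\Phi .$$

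Thus $W=\sum_j\lambda_jh_jD_j/(2\Phi)$ is a convex combination, and (3) gives $V(W)\le1/(2\Phi)$. ∎

### 4.3 PROOF OF THEOREM 1(a)

**Lemma 5.** *If $1<\rho\le\rho_*$ and $F(\rho)c_->1$, then $r_T\le\rho$ w.h.p.*

*Proof.* Choose $I<F(\rho)$ with $Ic_->1$, and note that $I<\kappa<4/3$. By (2), there is a grid $1<\rho_0<\dots<\rho_J=\rho$ with $\Phi>I$. Take $\delta\le1/4$ small in terms of this grid and $I$, with $1+2\delta<\rho_0$. Put $\Gamma=6/\delta$ and $\Lambda=6\Gamma^{15}$. We work on the events of Lemmas 1 and 3, with $T$ large.

Suppose the imbalance first exceeds $\rho$ at checkpoint $\tau_1$. Let $\tau_0$ be the last earlier checkpoint with imbalance at most $1+\delta$, and call $[\tau_0,\tau_1]$ the *episode*. A batch in which all optimal arms are active cannot increase the imbalance. So at $\tau_0$, some optimal arm $a$ is suspended by an optimal arm $i$. Let $D$ be the score of this suspension.

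Let $x$ be the smallest optimal count at $\tau_0$. By (P2), $x>q^4$. Each later batch therefore changes ratios of optimal counts by a factor $1+o(1)$, and the imbalance stays below $6$ during the episode.

**Step 1: all optimal counts in the episode lie in $[x,\Lambda x]$.** Suppose instead that the smallest optimal count passes $\Gamma^{15}x$. For each $k=0,\dots,7$, some optimal arm must be suspended while the smallest count lies in $[\Gamma^{2k}x,\Gamma^{2k+1}x]$. Otherwise the differences between optimal counts would stay at most $5(\Gamma^{2k}x+M)$ across this range. The imbalance would then fall to at most $1+6/\Gamma=1+\delta$, contrary to the choice of $\tau_0$.

Let $D_0,\dots,D_7$ be the scores of these suspensions. The counts in $D_k$ lie in $[\Gamma^{2k}x,6\Gamma^{2k+1}x]$. We have $V(D_k)\le1$ and, since $\Gamma\ge24$,

$$V(D_k,D_l)\le(6\Gamma^{2k+1-2l})^{1/2}\le2^{k-l}\qquad(k<l).$$

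The average of the eight scores has $V\le24/64$, so its cost is at least $4/3$. Its span is at most $\Lambda$. This contradicts Lemma 3.

**Step 2: no optimal arm other than $a$ is suspended in the episode.** Otherwise, take the first such suspension, of an arm $b\ne a$ by an arm $j$, with score $D'$. Until then the optimal arms other than $a$ have been active, so their counts are within a factor $1+\delta$ of each other. The ratio of $D$ is also within a factor $1+\delta$ of one, so $V(D)=\frac12+O(\delta)$.

- If $j\ne i$, no arm enters $D$ and $D'$ with the same sign. So $V(D,D')\le0$, and $V(D')\le1$.
- If $j=i$, then $V(D')=\frac12+O(\delta)$ and $V(D,D')\le\frac14+O(\delta)$.

In both cases $V((D+D')/2)\le\frac38+O(\delta)$. For small $\delta$ the cost exceeds $I$, which contradicts Lemma 3.

**Step 3: arm $a$ cannot fall behind by the factor $\rho$.** By Step 2, the other optimal counts stay within a factor $1+\delta$ of each other, and $n_a$ exceeds none of them by more than this factor. Hence

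$$Q=\max_{b\in\mathcal O\setminus\{a\}}n_b/n_a$$

is at most $1+\delta$ at $\tau_0$ and exceeds $\rho$ at $\tau_1$.

For each $j$, consider the checkpoint just before $Q$ first exceeds $\rho_j$ in the episode. Arm $a$ is suspended there, with a ratio $\rho_j'\in[\rho_j/(1+2\delta),\rho_j]$. For small $\delta$, these ratios increase strictly, and $\Phi(\rho_0',\dots,\rho_J')>I$ by continuity. Lemma 4 then gives a score that exceeds $q$ and has cost at least $I$. By Step 1 its span is at most $\Lambda$. This contradicts Lemma 3. ∎

Now let $c_->1/\kappa$. Lemma 5 with $\rho=\rho_*$ gives $r_T<6$ w.h.p. Fix $\eta>0$. Up to the first checkpoint at which all optimal counts are at least $\eta T$, they differ by at most $5(\eta T+M)$. From that checkpoint on, (E2) and (P1) keep every optimal arm active. So the final optimal counts differ by at most $5\eta T+6M$.

By Lemma 2, these counts sum to $T-o_p(T)$. Since $\eta$ is arbitrary, $n_{a,T}/T\to1/|\mathcal O|$ in probability for $a\in\mathcal O$. Together with Lemma 2, this proves stability.

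Finally, stability and Kolmogorov's inequality give $Z_a(n_{a,T})-Z_a(\lfloor n_a^*\rfloor)\to0$ in probability, as in Anscombe (1952). The joint limit law follows from the central limit theorem for the $K$ independent reward sequences. ∎

## 5 DISCUSSION

Readmission repairs every imbalance between tied arms that the algorithm typically produces, as long as the bonus keeps that imbalance below $3+2\sqrt2$. This lowers both the bonus needed for inference and the best regret constant below what permanent elimination allows.

Our results are asymptotic and concern fixed instances and fixed batch sizes. They do not recommend bonuses of order $\sqrt{\log\log T}$ when expected regret matters: by (6) below, such bonuses give regret $T^{1-o(1)}$ for two Gaussian arms. We have not treated the critical case $q^2\sim\log\log T/\kappa$. We also leave open the exact threshold for an individual instance whose tied arms have unequal variances.

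## REFERENCES

- R. Adler, E. Moldavskaya and G. Samorodnitsky. On the existence of paths between points in high level excursion sets of Gaussian random fields. *Ann. Probab.*, 2014.
- Anonymous. Stable batched bandit: Optimal regret with free inference. Manuscript under double-blind review.
- F. Anscombe. Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.*, 1952.
- P. Auer and R. Ortner. UCB revisited. *Period. Math. Hungar.*, 2010.
- Y. Chen and J. Lu. Bandit allocational instability. arXiv:2602.07472, 2026.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- L. Fan and P. Glynn. The fragility of optimized bandit algorithms. arXiv preprint, 2021.
- A. Garivier, T. Lattimore and E. Kaufmann. On explore-then-commit strategies. *NeurIPS*, 2016.
- B. Halder, I. Sengupta, K. Chowdhury, S. Praharaj and K. Khamaru. Stabilizing bandits using regularization. arXiv:2603.10184, 2026.
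- Q. Han, K. Khamaru and C.-H. Zhang. UCB algorithms for multi-armed bandits: Precise regret and adaptive inference. arXiv:2412.06126, 2024.
- A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*, 2021.
- K. Khamaru and C.-H. Zhang. Inference with the upper confidence bound algorithm. arXiv preprint, 2024.
- T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models. *Ann. Statist.*, 1982.
- A. Mogul'skii. Large deviations for trajectories of multi-dimensional random walks. *Theory Probab. Appl.*, 1976.
- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Ann. Statist.*, 2016.
- S. Praharaj and K. Khamaru. On instability of minimax optimal optimism-based bandit algorithms. arXiv:2511.18750, 2025.
- D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.*, 1962.
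- V. Strassen. An invariance principle for the law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete*, 1964.
- L. Wang, Y. Chen and J. Lu. Sharp characterization of bias in post-bandit inference. arXiv:2608.01069, 2026.

## A REMAINING PROOFS

### A.1 PROOF OF THEOREM 2

Let arms 1 and 2 be optimal with variance one. In the next lemma, the algorithm runs forever with the bonus $q_T$. The actual run is an initial segment of this one.

**Lemma 6.** *Let $1<\rho\le\rho_*$ and $F(\rho)c_+<1$. There is a deterministic $\bar N=T^{o(1)}$ such that w.h.p. the following hold for some $N\le\bar N$ and some ordering $(i,a)$ of $\{1,2\}$.*

- *Arm $a$ can pass the count $N$ only after a checkpoint with $n_a\le N$ and $n_i>\rho N$.*
- *If $\rho=\rho_*$, then arm $a$ never passes $N$.*

We use the moderate deviation lower bound of Mogul'skii (1976). Let $S$ be a random walk with centered, sub-Gaussian, unit-variance steps. Let $\phi$ be absolutely continuous on $[0,t_0]$ with $\phi(0)=0$. If $q\to\infty$ and $q^2/N\to0$, then for each $\varepsilon>0$,

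$$\mathbb P\Big(\max_{n\le t_0N}\big|S(n)-q\sqrt N\phi(n/N)\big|\le\varepsilon q\sqrt N\Big)\ge\exp\Big\{-q^2\Big(\tfrac12\int_0^{t_0}\phi'^2+o(1)\Big)\Big\}. \tag{4}$$

*Proof of Lemma 6.* **Step 1: the target paths.** Put $u=\sqrt\rho$ and $\beta=(u-1)/(1+u^2)$. For $\delta\le1/4$ with $1/\delta$ an integer, define

$$f(t)=(1-\beta)\frac{t-\delta}{1-\delta},\qquad g(t)=-(1+\beta+8\delta)\frac{t-\delta}{1-\delta}\qquad(\delta\le t\le1).$$

Extend $f$ by $f(t)=\sqrt t-\beta t$ on $[1,\rho]$, and by $f(t)=f(\rho)$ for $t>\rho$. As $\delta\to0$, the energy $e=\frac12\int f'^2+\frac12\int g'^2$ tends to

$$1+\beta^2+\tfrac18\log\rho-\beta(u-1)+\tfrac12\beta^2(u^2-1)=F(\rho).$$

Fix $\delta$ and $\theta$ with $ec_+<\theta<1$, and put $\varepsilon=\delta^2/10$.

**Step 2: the paths occur at some scale.** Let $N_k=\lceil q^4\rceil(6/\delta)^k$ for $1\le k\le k_T:=\lceil(\log T)^\theta\rceil$. Put $\bar N=N_{k_T}=T^{o(1)}$. Let $\mathcal G_k$ be generated by the first $\delta N_k$ rewards of arms 1 and 2 and all rewards of the other arms.

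At scale $N=N_k$, let $i$ be whichever of arms 1 and 2 first has count at least $\delta N$ at a checkpoint. Take $i=1$ if they tie or neither does, and let $a$ be the other arm. This choice is $\mathcal G_k$-measurable.

Call $k$ *eligible* if $|S_1(\delta N)|$ and $|S_2(\delta N)|$ are at most $\varepsilon q\sqrt N$. Call it *successful* if it is eligible and

$$|S_i(n)-S_i(\delta N)-q\sqrt Nf(n/N)|\le\varepsilon q\sqrt N\qquad(\delta N\le n\le\rho N),$$

$$|S_a(n)-S_a(\delta N)-q\sqrt Ng(n/N)|\le\varepsilon q\sqrt N\qquad(\delta N\le n\le N).$$

Eligibility is $\mathcal G_k$-measurable. Success is $\mathcal G_{k+1}$-measurable, because $\delta N_{k+1}>\rho N_k$. By (4), an eligible $k$ succeeds with conditional probability at least $p=\exp\{-(e+o(1))q^2\}$. This bound is uniform in $k$, since $N_k\ge q^4$.

By Chebyshev's and Markov's inequalities, w.h.p. at least half of the indices are eligible. So the probability of no success is at most $o(1)+(1-p)^{k_T/2}$. This tends to zero because $pk_T\to\infty$.

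Take the first successful scale $N$. Its selection does not involve the rewards of arm $i$ beyond $\rho N$. Kolmogorov's inequality on dyadic blocks therefore gives, with probability $1-O(q^{-2})$,

$$|S_i(n)-S_i(\lfloor\rho N\rfloor)|\le\varepsilon qn/\sqrt N\qquad\text{for all }n>\rho N .$$

Write $t=n/N$, and measure confidence bounds in units of $q/\sqrt N$. Up to errors of at most $2\varepsilon/\delta=\delta/5$, we now have

$$U_a=\frac{g(t)}t+\frac1{\sqrt t}\quad(\delta\le t\le1),\qquad U_i=\frac{f(t)}t+\frac1{\sqrt t},\quad L_i=\frac{f(t)}t-\frac1{\sqrt t}\quad(t\ge\delta). \tag{5}$$

**Step 3: arm $i$ keeps pace with arm $a$.** Consider a checkpoint with $n_i+\delta N\le n_a\le N$. The choice of $i$ gives $n_i\ge\delta N$. Since $g\le0\le f$, (5) yields $U_i-U_a\ge\delta/2-2\delta/5>0$. So $i$ is active whenever $a$ is, and $n_a-n_i$ does not increase in the next batch. By induction, $n_a-n_i\le\delta N+M$ at every checkpoint with $n_a\le N$.

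**Step 4: arm $a$ is blocked.** To pass $N$, arm $a$ must be active at a checkpoint with $N-M<n_a\le N$. At such a checkpoint, (5) gives $U_a\le-\beta-7\delta$, and Step 3 gives $t:=n_i/N\ge1-2\delta$.

For $1-2\delta\le t\le1$, we have $f(t)/t\ge1-\beta-3\delta$ and $t^{-1/2}\le1+2\delta$. For $1\le t\le\rho$, we have $f(t)/t-t^{-1/2}=-\beta$. In both ranges $L_i\ge-\beta-6\delta>U_a$, so $a$ is suspended. This proves the first claim.

If $\rho=\rho_*$, then $\beta=1/(2\sqrt{\rho_*})$, so $\rho_*$ maximizes $\sqrt t-\beta t$. Hence $f(t)/t-t^{-1/2}\ge-\beta$ for $t>\rho_*$ as well. This proves the second claim. ∎

**Proof of Theorem 2.** Lemma 5 gives the upper bounds in the first two cases, and $r_T\ge1$ always. In the second case, take $1<\rho<F^{-1}(1/c)$. By Theorem 1(a), w.h.p. both arms pass $\bar N$ before the horizon, so Lemma 6 gives $r_T>\rho$.

In the third case, Lemma 6 with $\rho=\rho_*$ keeps one optimal count at most $\bar N$. By Lemma 2, another is at least $T/(2K)$ at the last checkpoint, w.h.p. Hence $T/(2K\bar N)\le r_T\le T$. ∎

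### A.2 PROOF OF THEOREM 1(b)

By Lemma 6, w.h.p. one of arms 1 and 2 never passes $\bar N$. It remains to locate the final sample mean of such an arm. Use Lemma 1 with $\eta=1/(8K^2M)$.

At most $K(\eta T+1)$ batches begin with an active optimal arm whose count is below $\eta T$. These batches contain at most $T/8+O(1)$ pulls. So at some checkpoint in $[T/2,T)$, every active optimal arm has count at least $\eta T$. At this checkpoint the starved arm is suspended by the arm with the largest lower bound. That arm is active and, by (P1), optimal. Its lower bound is therefore negative by (E2). So the starved arm has $U<0$, that is, $Z<-q$.

Let $\tau$ be the first checkpoint in $[T/2,T)$ at which some $a\in\{1,2\}$ has count $n_0\le\bar N$ and $Z_a(n_0)<-q$. If both arms qualify, take $a=1$. We have shown that $\tau$ exists w.h.p., and (E2) gives $n_0>q^4$. By Lemma 2, from $\tau$ on some optimal arm has count at least $\eta T$. So by (E2), the largest lower bound stays above $-2q/\sqrt{\eta T}$.

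Since $\tau$ is a stopping time, $S'(k)=S_a(n_0+k)-S_a(n_0)$ is a fresh random walk given the history at $\tau$. Let $\nu$ be the first time it has been at most $-2$ for $M$ consecutive steps. The probability that this holds at time $k$ tends to $1/2$, by the central limit theorem. So $\nu<\infty$ almost surely, by the Hewitt–Savage zero-one law. The conditional law of $S'$ depends only on $a$. Hence $\nu$ and $\max_{k\le\nu}|S'(k)|$ are $O_p(1)$.

At the $M$ counts $n\in(n_0+\nu-M,\,n_0+\nu]$,

$$nU_a(n)=S_a(n)+q\sqrt n<-2+q(\sqrt n-\sqrt{n_0})\le-2+\nu/(2q).$$

So w.h.p. $U_a(n)\le-1/(2\bar N)<-2q/\sqrt{\eta T}$ at all of them. Arm $a$ is suspended at each of these counts and cannot jump over all of them. Thus $n_0\le n_{a,T}\le n_0+\nu\le2\bar N$, and

$$Z_a(n_{a,T})\le\frac{-q\sqrt{n_0}+O_p(1)}{\sqrt{n_{a,T}}}=-q+o_p(1).$$

Stability would force $Z_1(n_{1,T})$ and $Z_2(n_{2,T})$ to be $O_p(1)$, as at the end of Section 4.3. So the algorithm is not stable. ∎

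### A.3 PROOF OF THEOREM 3

**Lower bound.** Put $\beta=(\sqrt5-1)/6$ and $f(t)=\sqrt t-\beta t$. Since $\sqrt7-\sqrt5<2\beta<\sqrt5-\sqrt3$, we have $0<f(1)<f(3)<f(5)$, and $f(t)\le f(5)$ for all odd $t$. Fix $\varepsilon>0$ and consider the following independent events:

- $S_1(m)\le-(1+\beta+2\varepsilon)q\sqrt m$.
- $S_2(mt')-S_2(mt)\ge q\sqrt m\,(f(t')-f(t))$ for $(t,t')=(0,1),(1,3),(3,5)$.
- $S_2(mt)-S_2(5m)\ge-\varepsilon q\sqrt m\,t$ for all integers $t>5$.

The last event has probability tending to one, by the strong law. The first two are Gaussian tail events. Their joint probability is $\exp\{-(\kappa_0+O(\varepsilon)+o(1))q^2\}$, because

$$\frac{(1+\beta)^2+(1-\beta)^2}{2}+\frac{(\sqrt3-1-2\beta)^2+(\sqrt5-\sqrt3-2\beta)^2}{4}=\kappa_0 .$$

On the intersection, $L_2(mt)-U_1(m)\ge\varepsilon q/\sqrt m-\Delta>0$ for every odd $t$, once $T$ is large. Arm 1 is then never pulled after the first batch. Letting $\varepsilon\downarrow0$ gives, for any $q\to\infty$,

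$$R_T\ge T\exp\{-(\kappa_0+o(1))q^2\}. \tag{6}$$

**Upper bound.** Let $E$ be the event that $n_2/n_1>\rho_*$ at some checkpoint. Let $H$ be the last $n$ with $|S_a(n)|>n\Delta/4$ for some $a$, or $0$ if there is none. A union bound gives $\mathbb P(H>x)=O(e^{-x\Delta^2/32})$. We first show that

$$\mathbb P(E)\le q^{O(1)}e^{-\kappa_0q^2}. \tag{7}$$

Follow $(s,t)=(n_1,n_2)/m$ from $(1,1)$ until $t/s$ first exceeds $\rho_*$. A suspension of arm 1 adds $2/s$ to $t/s$. Any other batch leaves the ratio at most $\max(1,t/s)$. Call a suspension of arm 1 a *record* if its ratio is at least $1$ and exceeds the ratios of all earlier records. Since $t-s$ is always even, the first record has ratio exactly $1$.

We claim that on $E$ there are at most ten records whose ratios satisfy $\Phi\ge\kappa_0$. Let $k\ge0$ be the number of consecutive checkpoints, starting from the first, at which arm 1 is suspended.

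If $k\ge3$, the ratios $1,3,5$ are records, and direct calculation gives $\Phi(1,3,5)=\kappa_0$.

Suppose $k\le2$. Checkpoint $k+1$ has ratio $2k+1<\rho_*$ and is not a record. At the next checkpoint, $s\ge2$ and $t/s\le k+1$. From then on, each suspension adds at most $1$ to the ratio, so the ratio never exceeds the latest record by more than $1$. Successive records therefore differ by at most $1$, apart from the initial pair $(1,3)$ when $k=2$. The last record exceeds $\rho_*-1$.

Repeatedly delete any intermediate record whose two neighbours differ by at most $1$. This preserves the properties just listed. It leaves at most ten records, since $\rho_*-1<5$. In the notation of (2),

$$\sum_jd_j^3\le\max\Big\{(\log2)^2\log\rho_*,\ \ (\log3)^3+\big(\log\tfrac43\big)^2\log\tfrac{\rho_*}3\Big\}<1.382 .$$

Since $F(\rho_*-1)>1.0738$, inequality (2) gives $\Phi>1.0738-0.0036>\kappa_0$. The claim follows.

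At a record we have $\bar\mu_2>\bar\mu_1$ and $n_1\le n_2$, so $n_1\le H$ and $n_2\le6H$. On $\{H\le q^4\}$, there are thus only $q^{O(1)}$ possible lists of counts for the selected records. For each fixed list, Lemma 4 gives a centered Gaussian score with variance at most $1/(2\kappa_0)$ that must exceed $q$. This has probability at most $e^{-\kappa_0q^2}$. A union bound and the tail bound for $H$ prove (7).

Outside $E$, consider a checkpoint with $n_2>6H+48q^2/\Delta^2$. Both counts exceed $H$, so

$$\bar\mu_1-\bar\mu_2\ge\Delta/2>(1+\sqrt6)\,q/\sqrt{n_2}\ge q/\sqrt{n_1}+q/\sqrt{n_2},$$

and arm 2 is suspended. Hence $n_{2,T}\le6H+48q^2/\Delta^2+2m$ outside $E$. Since $\mathbb EH<\infty$ and $\mathbb P(E)\to0$, Lemma 2 and dominated convergence give $\mathbb E[n_{2,T}\mathbf 1_{E^c}]=(4+o(1))q^2/\Delta^2$. Therefore

$$(4+o(1))\frac{q^2}{\Delta}\le R_T\le(4+o(1))\frac{q^2}{\Delta}+Tq^{O(1)}e^{-\kappa_0q^2}.$$

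Substituting $q^2=(c+o(1))\log T$ here and in (6) proves both statements. ∎
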